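# Optimal Transport Based Distributionally Robust Optimization: Quadratic Growth for All Convex Losses and Strong Convexity Beyond Small Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Murthy and Zhang proved that the dual objective of optimal transport based distributionally robust optimization (DRO) with linear decision rules is strongly convex, with modulus of order $\sqrt\delta$. They require a small radius $\delta$, a twice differentiable and locally strongly convex loss, a nondegenerate baseline distribution and a Mahalanobis cost. We show that quadratic growth around the minimizer needs none of these hypotheses. It holds at almost every radius, for every nonconstant convex loss of at most quadratic growth, every baseline with second moments, and every semiconcave, quadratically coercive cost. If the mean squared slope of the loss is bounded below, the growth constant is at least of order $\eta\sqrt\delta$ outside a fraction $\eta$ of the radii. For locally strongly convex losses, we extend the strong convexity theorem to nonsmooth losses, general costs and large radii, and give conditions under which at most one radius is exceptional. Examples show that these exceptions are unavoidable. As a consequence, stochastic subgradient descent attains the optimal error $O(1/(n\sqrt\delta))$ at most radii, even for piecewise linear losses.

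## 1. Introduction.

This paper concerns the curvature of the DRO problem

$$
V(\delta):=\min_{\beta\in B}\mathcal R_\delta(\beta),\qquad 
\mathcal R_\delta(\beta):=\sup\big\{E[\ell(\beta^TX';Y)]:\ E[c(X,X')]\le\delta\big\}. \tag{1}
$$

The supremum runs over joint laws of $(X,Y,X')$ under which $(X,Y)\in\mathbb R^d\times\mathbb R$ has a baseline distribution $P_0$. The response $Y$ is not transported and may be absent. The set $B$ and the loss $\ell(\cdot\,;y)$ are convex.

Duality turns (1) into the minimization of an expectation $f_\delta(\beta,\lambda)$ over the decision and a scalar multiplier. The main result of Blanchet, Murthy and Zhang [2, Theorem 4] states that $\nabla^2f_\delta\succeq\kappa\sqrt\delta\,\mathbb I_{d+1}$ on a region containing the minimizer, for all sufficiently small $\delta$. It yields an $O_p(1/n)$ rate for stochastic gradient descent. It assumes that $\ell$ is twice differentiable and locally strongly convex, so it excludes the hinge, newsvendor and Huber losses. For piecewise linear losses, the guarantee in [2, Proposition 7] is of order $n^{-1/2}$.

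Other work treats related models. Sinha et al. [9] fix a large multiplier. Shafiee et al. [8] use Toland duality to make the inner maximization tractable for linear models with general costs, and our use of affine minorants of $\ell$ is the same device. Yu et al. [10] give variance-reduced methods for finite-sum reformulations. Li, Chen and So [6] prove growth conditions for the type-1 Wasserstein support vector machine, under a regularity condition in the Euclidean case. A single exceptional radius appears in Khoury's analysis of adversarially trained least squares [4]. We know of no earlier result that removes the curvature assumption on a general loss from the theorem of [2].

**An overview of the technical contributions.**

1. At every radius and for every convex loss, the transport cost makes $f_\delta$ grow quadratically away from the ray through a nonzero minimizer (Theorem 1).
2. Growth along that ray is governed by the concave scalar function $V$. This gives quadratic growth at almost every radius, with an explicit constant that does not involve the dimension (Theorem 2).
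3. For locally strongly convex losses, we prove joint strong convexity unless the adversary moves all the mass onto a hyperplane $\beta^\perp$ (Theorem 3). This contains [2, Theorem 4] and covers the translation-invariant and Bregman costs left open in [2, Section 6].
4. If such a loss is Lipschitz or strongly convex, or if $0\in B$, quadratic growth holds at all radii but one. No nondegeneracy of $P_0$ is needed (Theorem 4).
5. We deduce a nonasymptotic $O(1/(n\sqrt\delta))$ rate and prove a matching lower bound (Propositions 3 and 4).

It is classical that almost every linear perturbation of a convex problem produces quadratic growth; see Bolte, Daniilidis and Lewis [3]. That principle perturbs every coordinate, whereas a change of radius perturbs only the coefficient of the multiplier. Theorem 1 shows why this one coordinate suffices.

**Organization of the paper.** Section 2 states the structural results and Section 3 their algorithmic consequences. Section 4 gives applications and examples of sharpness. The main proofs are in Section 5, and auxiliary proofs are in Appendix A.

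**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable or vector. The argument $y$ is often suppressed. The one-sided derivatives of the loss are $\partial_\pm\ell$, and $|\ell'|(u):=\max_\pm|\partial_\pm\ell(u)|$. We put $\ell_0:=E[\ell(0;Y)]$.

## 2. Dual reformulation and curvature properties.

### 2.1. Dual reformulation.

**Assumption 1.** The cost $c$ is finite and Borel. There are constants $0<a\le b$ such that, for $P_0$-almost every $x$, the function $c_x(\Delta):=c(x,x+\Delta)$ satisfies

$$c_x(0)=0,\qquad c_x(\Delta)\ge a\|\Delta\|^2,\qquad c_x-b\|\cdot\|^2\ \text{is concave}.$$

**Assumption 2.** The loss is finite and Borel, each $\ell(\cdot\,;y)$ is convex, and $\ell(\cdot\,;Y)$ is nonconstant with positive probability. For a function $L\ge0$ and a constant $M\ge0$,

$$|\ell'|(u;y)\le L(y)+M|u|,\qquad E\big[|\ell(0;Y)|+L(Y)^2+\|X\|^2\big]<\infty .$$

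The set $B$ is nonempty, compact and convex, and $R>0$ is a bound for $\|\beta\|$ on $B$.

We call the loss *Lipschitz* when $M=0$. For $\beta\in\mathbb R^d$ and $\nu,\lambda\ge0$, define

$$
\phi(\beta,\nu;x,y):=\sup_{\Delta\in\mathbb R^d}\big\{\ell(\beta^T(x+\Delta);y)-\nu c_x(\Delta)\big\},
$$

$$
F_\delta(\beta,\nu):=\nu\delta+E[\phi(\beta,\nu;X,Y)],\qquad f_\delta(\beta,\lambda):=F_\delta(\beta,\lambda/\sqrt\delta).
$$

For Mahalanobis costs, $f_\delta$ is the rescaled dual objective of [2]. A *minimizer* of $F_\delta$ or $f_\delta$ always means a minimizer over $B\times\mathbb R_+$. The duality in the next statement is known [1, 11].

**Proposition 1.** *Suppose that Assumptions 1–2 hold and $\delta>0$.*

*a) $F_\delta$ is convex and lower semicontinuous, $\mathcal R_\delta$ is finite and convex on $\mathbb R^d$, and $\mathcal R_\delta(\beta)=\min_{\nu\ge0}F_\delta(\beta,\nu)$. A minimizing $\nu$, called a multiplier of $\beta$, is positive if and only if $\beta\ne0$.*

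*b) $F_\delta$ has a minimizer, and $V$ is concave and nondecreasing. For each minimizer $(\beta_*,\nu_*)$, the number $\nu_*$ is a supergradient of $V$ at $\delta$.*

For estimates that are uniform in the radius, fix any $\bar\delta>0$ and set

$$S:=L(Y)+MR\|X\|,\qquad \underline L:=\inf_{\beta\in B}E\big[|\ell'|(\beta^TX)^2\big],$$

$$K_1:=\frac{\sqrt{a\underline L}}{2b},\qquad K_2:=\frac{\|S\|_2}{\sqrt a}+\frac{MR\sqrt{\bar\delta}}{2a}.$$

Following [2], we use the regions

$$\mathbb V:=\{(\beta,\lambda):\beta\in B,\ K_1\|\beta\|\le\lambda\le K_2\|\beta\|\},\qquad 
\mathbb W:=\{(\beta,\lambda):\beta\in B,\ K_1\|\beta\|\le\lambda\le K_2R\}.$$

The set $\mathbb W$ is compact and convex, and contains $\mathbb V$. The next statement adapts [2, Proposition 1].

**Proposition 2.** *Suppose that Assumptions 1–2 hold, $0<\delta\le\bar\delta$, and $\nu$ is a multiplier of $\beta\in B$. Then $(\beta,\sqrt\delta\,\nu)\in\mathbb V$.*

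### 2.2. Quadratic growth for general convex losses.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $\delta>0$. Let $\beta_0\neq0$, let $\nu_0$ be a multiplier of $\beta_0$, and let $p\in\partial\mathcal R_\delta(\beta_0)$. Then, for all $\beta\in\mathbb R^d$ and $\nu>0$,*

$$
F_\delta(\beta,\nu)\ge\mathcal R_\delta(\beta_0)+p^T(\beta-\beta_0)+\frac{a\delta\nu_0^2}{4b\nu\|\beta_0\|^2}\Big\|\beta-\frac{\nu}{\nu_0}\beta_0\Big\|^2 .
$$

At a minimizer $(\beta_*,\nu_*)$, some subgradient satisfies $p^T(\beta-\beta_*)\ge0$ on $B$. If $\beta_*\ne0$, it follows that

$$
F_\delta(\beta,\nu)-V(\delta)\ge\frac{a\delta\nu_*^2}{4b\nu\|\beta_*\|^2}\Big\|\beta-\frac{\nu}{\nu_*}\beta_*\Big\|^2\qquad(\beta\in B,\ \nu>0). \tag{2}
$$

In particular, at every radius all minimizers lie on one ray.

We say that *quadratic growth holds at $\delta$* if $f_\delta$ has a minimizer $\theta_*$ such that, for some $\mu>0$,

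$$
f_\delta(\theta)-V(\delta)\ge\mu\|\theta-\theta_*\|^2 \tag{3}
$$

for all $\theta\in B\times\mathbb R_+$ near $\theta_*$. By convexity, (3) then holds on each bounded subset of $B\times\mathbb R_+$ with a smaller $\mu$. Multipliers are bounded on $B$, so $\mathcal R_\delta$ also grows quadratically on $B$.

Define the *critical radius*

$$\delta_c:=\inf\{\delta>0:V(\delta)\ge\ell_0\}\in[0,\infty].$$

When $0\in B$, this is the radius at which the zero decision becomes optimal. For constants of order $\sqrt\delta$ we use one more assumption.

**Assumption 3.** $\underline L>0$.

**Theorem 2.** *Suppose that Assumptions 1–2 hold.*

*a) The minimizer of $f_\delta$ is unique for all but countably many $\delta>0$.*

*b) Quadratic growth holds at Lebesgue-almost every $\delta>0$. For $\delta\ne\delta_c$, it holds if and only if*

$$\liminf_{t\downarrow0}\ \frac{V(\delta+t)+V(\delta-t)-2V(\delta)}{t^2}>-\infty. \tag{4}$$

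*c) Suppose also that Assumption 3 holds. Let $0<D\le\bar\delta/2$ and $\eta\in(0,1)$. For all $\delta\in[D,2D]$ outside a set of measure at most $\eta D$, inequality (3) holds throughout $\mathbb W$ with*

$$\mu=\eta\,\kappa_0\sqrt\delta,\qquad \kappa_0:=\frac{K_1^2}{8K_2R\,(b/a+2K_1^2+4)} .$$

Example 1 shows that each of the three exceptional sets is unavoidable. It also shows that strong convexity is false in this generality.

### 2.3. Strong convexity for locally strongly convex losses.

**Assumption 4.** For each $T<\infty$ there is $m_T>0$ such that $\ell(u;y)-m_Tu^2/2$ is convex on $[-T,T]$ for every $y$.

We call the loss *strongly convex* if this also holds for $T=\infty$.

Let $\mathcal E$ be the closure of $\{\beta/\|\beta\|:\beta\in B,\ \beta\ne0\}$. A unit vector $e$ *collapses at level* $r\ge0$ if, for $P_0$-almost every $(x,y)$, there are

$$s\in\{\partial_-\ell(0;y),\partial_+\ell(0;y)\}\quad\text{and}\quad \Delta\in\arg\max_{\Delta'}\{rs\,e^T\Delta'-c_x(\Delta')\}\quad\text{with}\quad e^T(x+\Delta)=0 .$$

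For $c(x,x')=\|x-x'\|^2$ and a loss differentiable at zero, this means that $e^TX=-\frac r2\ell'(0;Y)$ almost surely. Under Assumption 3, put $\bar r:=\sqrt{\bar\delta}/K_1$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and that no $e\in\mathcal E$ collapses at a level in $[0,\bar r]$. Suppose also that the loss is strongly convex or that $MR\bar r<a$. Then there is $\kappa>0$ such that*

$$f_\delta(\theta+h)+f_\delta(\theta-h)\ge2f_\delta(\theta)+\kappa\sqrt\delta\,\|h\|^2$$

*whenever $0<\delta\le\bar\delta$, $\theta\in\mathbb V\setminus\{0\}$, $\|h\|\le1$ and $\theta\pm h\in\mathbb R^d\times\mathbb R_+$. In particular, $\nabla^2f_\delta\succeq\kappa\sqrt\delta\,\mathbb I_{d+1}$ at every point of $\mathbb V\setminus\{0\}$ where the Hessian exists.*

For a Lipschitz or strongly convex loss with no collapsing direction, $\bar\delta$ may be arbitrarily large.

**Remark 1.** Theorem 3 contains [2, Theorem 4]. The assumptions of that theorem imply Assumptions 1–4, with $L=|\ell'(0)|$, and its region lies in our $\mathbb V$. They also imply $P_0(\beta^TX\ne0)>0$ for every $\beta\in B$. Thus $0\notin B$, and $\min_{e\in\mathcal E}\|e^TX\|_2>0$ by compactness. By Lemma 1a below, collapse at level $r$ forces $a\|e^TX\|_2\le r\|L\|_2$. Hence all hypotheses of Theorem 3 hold once $\bar\delta$ is small.

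The next result needs no condition on collapse.

**Theorem 4.** *Suppose that Assumptions 1, 2 and 4 hold.*

*a) Let $\delta,g>0$ and let $B'\subseteq B$ be convex. Suppose that one of the following holds:*

- *(i) $\mathcal R_\delta\le\ell_0-g$ on $B'$;*
- *(ii) $|\mathcal R_\delta-\ell_0|\ge g$ on $B'$, and the loss is Lipschitz or strongly convex.*

*Then $\mathcal R_\delta$ is strongly convex on $B'$. Under Assumption 3 and for $\delta\le\bar\delta$, the modulus is at least $\kappa_g\sqrt\delta$, where $\kappa_g>0$ does not depend on $\delta$ or $B'$.*

*b) If $0\in B$, or if the loss is Lipschitz or strongly convex, quadratic growth holds at every positive $\delta\ne\delta_c$.*

**Comments on Assumptions 1–4.** Assumption 1 holds for the state-dependent Mahalanobis costs of [2], with $a=\rho_{\min}$ and $b=\rho_{\max}$. If $\psi$ is strongly convex with Lipschitz gradient, it holds for the Bregman cost $\psi(x')-\psi(x)-\nabla\psi(x)^T(x'-x)$. It holds for $\psi(x-x')$ if moreover $\psi\ge\psi(0)=0$. The cost need not be convex. Without a response, the slope bound in Assumption 2 is equivalent to at most quadratic growth of the convex loss. Assumption 3 follows from the hypotheses of [2, Theorem 4] and involves no curvature. Assumption 4 is used only in Theorems 3 and 4.

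## 3. Algorithmic implications of the growth properties.

### 3.1. The iterative scheme.

We use the projected scheme of [2], with the step sizes and weights of Lacoste-Julien, Schmidt and Bach [5]. Fix $\mu>0$ and $\theta_1\in\mathbb W$. Given $\theta_k=(\beta_k,\lambda_k)$:

a) Draw an independent sample $(X_k,Y_k)$ from $P_0$.

b) Select measurably a displacement $\Delta_k$ attaining $\phi(\beta_k,\lambda_k/\sqrt\delta;X_k,Y_k)$, with $\Delta_k=0$ if $\beta_k=0$. Put $Z_k=X_k+\Delta_k$ and $s_k=\partial_+\ell(\beta_k^TZ_k;Y_k)$.

c) With $\Pi_{\mathbb W}$ the Euclidean projection, set

$$G_k:=\Big(s_kZ_k,\ \sqrt\delta-\frac{c(X_k,Z_k)}{\sqrt\delta}\Big),\qquad \theta_{k+1}:=\Pi_{\mathbb W}\Big(\theta_k-\frac{2G_k}{\mu(k+1)}\Big).$$

The output is $\bar\beta_n:=\frac{2}{n(n+1)}\sum_{k=1}^nk\beta_k$. We assume that step b) is exact. For a piecewise linear loss and a Mahalanobis cost, it has a closed form.

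### 3.2. Rates of convergence.

**Proposition 3.** *Suppose that Assumptions 1–3 hold, that $MR\bar r\le a/2$, and that*

$$\Gamma:=\Big\|\,2S\|X\|+\frac{4\bar rS^2}{a}+\sqrt{\bar\delta}\Big(1+\frac{4S^2}{aK_1^2}\Big)\Big\|_2<\infty .$$

*If $\delta\le\bar\delta$ and (3) holds on $\mathbb W$, then for every $n\ge1$,*

$$E[\mathcal R_\delta(\bar\beta_n)]-V(\delta)\le\frac{4\Gamma^2}{\mu(n+1)}.$$

*At the radii given by Theorem 2c, the error is therefore at most $4\Gamma^2/(\eta\kappa_0\sqrt\delta\,(n+1))$.*

For Lipschitz losses, the condition $MR\bar r\le a/2$ places no restriction on the radius. The dependence on $n$ and $\delta$ is optimal.

**Proposition 4.** *Let $\ell(u)=u$, $c(x,x')=\|x-x'\|^2$ and $B=\{1\}\times[-1,1]$. For each $n$ there are two distributions on $\{(0,1),(0,-1)\}$ with the following property. For every $\delta\ge1/(4n)$, every estimator $\hat\beta\in B$ based on $n$ independent samples satisfies*

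$$E[\mathcal R_\delta(\hat\beta)]-V(\delta)\ge\frac1{64\,n\sqrt\delta}$$

*under at least one of the two distributions.*

The two distributions do not depend on $\delta$. Discarding a fraction $\eta<1/2$ of the radii for each of them therefore does not avoid the lower bound.

## 4. Illustrative examples.

### 4.1. Examples from supervised learning.

**Support vector machines.** For $\ell(u;y)=(1-yu)^+$ with $y=\pm1$, Theorem 2a–b applies whenever $E\|X\|^2<\infty$. Here $\underline L=\inf_{\beta\in B}P_0(Y\beta^TX\le1)$, which is at least the smallest misclassification probability over $B$. When it is positive, Proposition 3 improves the $n^{-1/2}$ rate of [2] to $n^{-1}$ at most radii. For $c_x(\Delta)=\Delta^TA(x)\Delta$ and $\nu>0$, the inner problem has the value

$$\phi(\beta,\nu;x,y)=\big(1-y\beta^Tx+\beta^TA(x)^{-1}\beta/(4\nu)\big)^+ .$$

**Quantile and newsvendor losses.** These have two nonzero slopes, so Assumption 3 is automatic and all of Theorem 2 applies.

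**Logistic and linear regression.** Theorem 4b gives quadratic growth at all radii but one. This includes separable data, underdetermined designs, and sets $B$ that contain interpolating decisions or the origin.

### 4.2. Sharpness of the structural results.

In both examples, $d=1$, $X=1$ and $c(x,x')=(x-x')^2$.

**Example 1.** Let $\ell(u;y)=|u-y|$ and $B=[1,2]$. Let $Y=Q(U)$, where $U$ is uniform on $[0,1]$ and $Q:[0,1]\to[1,2]$ is nondecreasing. Assumptions 1–3 hold with constants independent of $Q$. Since $\phi=|\beta-y|+\beta^2/(4\nu)$,

$$\mathcal R_\delta(\beta)=E|\beta-Y|+\sqrt\delta\,\beta .$$

For $\delta\in(0,1)$, the optimal decisions form the interval $[Q(u_\delta-),Q(u_\delta+)]$, where $u_\delta=(1-\sqrt\delta)/2$. Choosing the jumps of $Q$ makes uniqueness fail on any prescribed countable subset of $(0,1)$.

Suppose that quadratic growth holds at $\delta$. Comparing optimality at $\delta$ and at $\delta'\in(0,1)$ gives, for some $\mu>0$,

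$$\mu\big(Q(u_{\delta'})-Q(u_\delta)\big)^2\le(\sqrt\delta-\sqrt{\delta'})\big(Q(u_{\delta'})-Q(u_\delta)\big).$$

So the difference quotients of $Q$ at $u_\delta$ are bounded. Now take any null set of radii in $(0,1)$. Cover its image under $\delta\mapsto u_\delta$ by open sets $O_j$ of measure at most $2^{-j}$, and put $Q(u)=1+\sum_{j\ge1}|O_j\cap[0,u]|$. This function has infinite derivative on that image. Quadratic growth therefore fails on the whole prescribed null set.

Finally, let $D<1/2$ and $P_0(Y=1)=u_D=1-P_0(Y=2)$. Then $\mathcal R_\delta$ is affine on $B$ with slope $\sqrt\delta-\sqrt D$, so it is never strongly convex. For $\delta\in(D,(1+\eta)D]$, any constant in (3) on $\mathbb W$ is at most $\sqrt\delta-\sqrt D\le\eta\sqrt\delta/2$. Thus the order $\eta\sqrt\delta$ in Theorem 2c is optimal.

**Example 2.** Let $\ell(u)=(u-1)^2$ and $B=[1/4,1/2]$. All five assumptions of [2, Theorem 4] hold, and

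$$\mathcal R_\delta(\beta)=\big(1-(1-\sqrt\delta)\beta\big)^2 .$$

At $\delta=\delta_c=1$, every $\beta\in B$ is optimal, with multiplier $\nu=\beta$. The exceptional radius in Theorem 4b is therefore necessary. The direction $e=1$ collapses at level $1$, and the example shows that the collapse condition cannot be dropped from Theorem 3.

## 5. Proofs of main results.

### 5.1. Curvature across rays and a proof of Theorem 1.

In the next two lemmas, $(x,y)$ is fixed and we write $c=c_x$. Call $\Delta$ a *response to* $q\in\mathbb R^d$ if it maximizes $q^T\Delta-c(\Delta)$. Lemma 1 is proved in Appendix A.

**Lemma 1.** *Suppose that Assumptions 1–2 hold.*

*a) We have $c\le b\|\cdot\|^2$. Every $q$ has a response, and each response $\Delta$ satisfies*

$$c(\Delta+h)\le c(\Delta)+q^Th+b\|h\|^2\ \text{ for all }h,\qquad \|\Delta\|\le\frac{\|q\|}a,\qquad \frac{\|q\|^2}{4b}\le c(\Delta)\le\frac{\|q\|^2}a .$$

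*b) Let $\nu>0$, let $\Delta$ attain $\phi(\beta,\nu)$, and let $s\in\partial\ell(\beta^T(x+\Delta))$. Then $\Delta$ is a response to $s\beta/\nu$. If $\beta\ne0$, then $s^2\ge(a/b)\,|\ell'|(\beta^Tx)^2$.*

*c) If $\phi(\beta,\nu)<\infty$ and $\nu'>\nu$, then $\phi(\beta,\nu')$ is attained.*

The main estimate lets the adversary use different displacements at the two ends of a segment.

**Lemma 2.** *Let $(\beta_0,\nu_0),(\beta_1,\nu_1)\in\mathbb R^d\times\mathbb R_+$ with $\nu_0+\nu_1>0$, and write $(\beta_t,\nu_t)=(1-t)(\beta_0,\nu_0)+t(\beta_1,\nu_1)$. Fix $t\in(0,1)$ and $\bar\nu>0$. Let $u\mapsto su+\gamma$ be an affine minorant of $\ell$, and let $\Delta$ be a response to $s\beta_t/\bar\nu$. Then*

$$
(1-t)\phi(\beta_0,\nu_0)+t\phi(\beta_1,\nu_1)\ge s\beta_t^T(x+\Delta)+\gamma-\nu_tc(\Delta)+\frac{t(1-t)s^2\|w\|^2}{4b\,\nu_{1-t}}, \tag{5}
$$

*where $w:=\beta_1-\beta_0-(\nu_1-\nu_0)\beta_t/\bar\nu$.*

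**Proof of Lemma 2.** Use the displacement $\Delta-th$ in $\phi(\beta_0,\nu_0)$ and $\Delta+(1-t)h$ in $\phi(\beta_1,\nu_1)$. Bound $\ell$ below by the minorant, and bound $c$ above by Lemma 1a. The left side of (5) is then at least

$$s\beta_t^T(x+\Delta)+\gamma-\nu_tc(\Delta)+t(1-t)\big(s\,w^Th-b\nu_{1-t}\|h\|^2\big).$$

Take $h=sw/(2b\nu_{1-t})$. ∎

Both the last term of (5) and the upper bound on $c(\Delta)$ are proportional to $s^2$. We can therefore trade that term for a reduction of the multiplier which does not depend on the loss or on the sample.

**Proof of Theorem 1.** Put $(\beta_1,\nu_1)=(\beta,\nu)$ and

$$\varepsilon_0:=\frac{a\nu_0^2}{4b\nu\|\beta_0\|^2}\Big\|\beta-\frac\nu{\nu_0}\beta_0\Big\|^2 .$$

If $\varepsilon_0=0$, the claim follows from $F_\delta(\beta,\nu)\ge\mathcal R_\delta(\beta)$. Otherwise fix $\varepsilon\in(0,\varepsilon_0)$ and set $\bar\nu=\nu_t-t\varepsilon$. As $t\downarrow0$, we have $\bar\nu\to\nu_0$, $\nu_{1-t}\to\nu$ and $w\to\beta-(\nu/\nu_0)\beta_0$. Hence, for small $t$,

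$$\bar\nu>0,\qquad \frac{(1-t)\|w\|^2}{4b\nu_{1-t}}\ge\frac{\varepsilon\|\beta_t\|^2}{a\bar\nu^2}.$$

Fix such a $t$; it does not depend on $x$, $y$ or $s$. Lemma 1a gives $c(\Delta)\le s^2\|\beta_t\|^2/(a\bar\nu^2)$, so the last term of (5) is at least $t\varepsilon c(\Delta)$. The right side of (5) is therefore at least

$$s\beta_t^T(x+\Delta)+\gamma-\bar\nu c(\Delta)=\sup_{\Delta'}\big\{s\beta_t^T(x+\Delta')+\gamma-\bar\nu c(\Delta')\big\}.$$

Taking the supremum over all affine minorants gives

$$\phi(\beta_t,\bar\nu)\le(1-t)\phi(\beta_0,\nu_0)+t\phi(\beta,\nu).$$

Take expectations and add $\bar\nu\delta$ to obtain

$$\mathcal R_\delta(\beta_0)+t\,p^T(\beta-\beta_0)\le\mathcal R_\delta(\beta_t)\le F_\delta(\beta_t,\bar\nu)\le(1-t)\mathcal R_\delta(\beta_0)+tF_\delta(\beta,\nu)-t\varepsilon\delta .$$

Rearrange, divide by $t$, and let $\varepsilon\uparrow\varepsilon_0$. ∎

### 5.2. Curvature along rays and a proof of Theorem 2.

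Write $\mathcal G:=F_\delta(\beta,\nu)-V(\delta)$. For fixed $\delta$, quadratic growth may be checked in either $(\beta,\nu)$ or $(\beta,\lambda)$. Since $F_\delta=F_{\delta+t}-\nu t$,

$$F_\delta(\beta,\nu)\ge V(\delta+t)-\nu t\qquad(\beta\in B,\ \nu\ge0,\ t>-\delta). \tag{6}$$

**Lemma 3.** *Suppose that Assumptions 1–2 hold, $\delta\ne\delta_c$ and $V(\delta)=\ell_0$. Then the minimizer is $(0,0)$ and quadratic growth holds at $\delta$.*

**Proof of Lemma 3.** We have $\delta>\delta_c$, so $V(\delta')\ge\ell_0$ for some $\delta'\in(0,\delta)$. By (6), $\mathcal G\ge(\delta-\delta')\nu$. Every minimizer thus has $\nu_*=0$, and then $\beta_*=0$ by Proposition 1.

A nonconstant convex function is unbounded above. By monotone convergence, there is $u>0$ with $E[\max_\pm\ell(\pm u)]>\ell_0+2$. By dominated convergence, $E[\max_\pm\ell(\beta^TX\pm u)]\ge\ell_0+2$ for all small $\beta$. For such $\beta\ne0$, the displacements $\pm u\beta/\|\beta\|^2$ give

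$$\mathcal G\ge2-\nu bu^2/\|\beta\|^2 .$$

So either $\mathcal G\ge1$, or $\|\beta\|^2\le bu^2\nu\le bu^2\mathcal G/(\delta-\delta')$. Together with $\nu^2\le\nu\le\mathcal G/(\delta-\delta')$ for $\nu\le1$, this proves quadratic growth near $(0,0)$. ∎

**Proof of Theorem 2.** a) The concave function $V$ is differentiable outside a countable set. Where it is differentiable, all minimizers have $\nu_*=V'(\delta)$. If this number is zero, then $\beta_*=0$. Otherwise $\beta_*\ne0$, and (2) with $\nu=\nu_*$ gives uniqueness.

b) Let $(\beta_*,\nu_*)$ be a minimizer. The two numbers $V(\delta\pm t)-V(\delta)\mp\nu_*t$ are nonpositive, and their sum is the numerator in (4). Also, $V$ is bounded on $[\delta/2,3\delta/2]$. So (4) is equivalent to the existence of $H>0$ with

$$V(\delta+t)\ge V(\delta)+\nu_*t-Ht^2/2\qquad(|t|\le\delta/2). \tag{7}$$

Suppose that (7) holds. Taking $t=(\nu_*-\nu)/H$ in (6) gives

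$$\mathcal G\ge\frac{(\nu-\nu_*)^2}{2H}\qquad\text{whenever }|\nu-\nu_*|\le H\delta/2. \tag{8}$$

If $\beta_*\ne0$, quadratic growth follows from (2), (8) and the identity

$$\beta-\beta_*=\Big(\beta-\frac\nu{\nu_*}\beta_*\Big)+(\nu-\nu_*)\frac{\beta_*}{\nu_*}. \tag{9}$$

If $\beta_*=0$, then $V(\delta)=\ell_0$, and Lemma 3 applies for $\delta\ne\delta_c$.

Conversely, suppose that quadratic growth holds. By Proposition 1b, the minimizers of $F_{\delta+t}$ for $|t|\le\delta/2$ lie in a bounded set. On that set, $\mathcal G\ge\mu'(\nu-\nu_*)^2$ for some $\mu'>0$. Hence

$$V(\delta+t)\ge V(\delta)+\inf_\nu\{\mu'(\nu-\nu_*)^2+\nu t\}\ge V(\delta)+\nu_*t-t^2/(4\mu'),$$

which is (7).

To bound the set where (7) fails, we use the covering argument of the Hardy–Littlewood maximal inequality. Fix $D,H>0$ and a number $N\ge\partial_+V(D/2)$. Let $\sigma$ be the nonnegative measure $-V''$ restricted to $(D/2,3D)$. Its mass is at most $N$, because $V$ is nondecreasing.

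Let $E_H$ be the union of all bounded open intervals $I$ with $\sigma(I)>H|I|$. A compact subset of $E_H$ has a finite cover by such intervals, and a minimal subcover covers no point more than twice. Therefore

$$|E_H|\le2N/H. \tag{10}$$

If $\delta\in[D,2D]\setminus E_H$, then $V$ is differentiable at $\delta$, and $|\partial_+V(\delta+t)-V'(\delta)|\le H|t|$ for $|t|<\delta/2$. Integration gives (7). Letting $H\to\infty$ and taking $D=2^j$, $j\in\mathbb Z$, shows that (7) holds for some $H$ at almost every radius.

c) Put $\Lambda=K_2R$. By Propositions 1b and 2, we may take $N=\Lambda\sqrt{2/D}$. Set $H=2N/(\eta D)$, so that $|E_H|\le\eta D$ by (10).

Let $\delta\in[D,2D]\setminus E_H$ and $\theta=(\beta,\lambda)\in\mathbb W$. Write $\nu=\lambda/\sqrt\delta$ and $\lambda_*=\sqrt\delta\,\nu_*$. Then $|\nu-\nu_*|\le N\le H\delta/2$, so (8) gives

$$\mathcal G\ge\frac{\eta D}{4N\delta}(\lambda-\lambda_*)^2\ge\frac{\eta\sqrt\delta}{16\Lambda}(\lambda-\lambda_*)^2 .$$

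Put $\zeta=\beta-(\lambda/\lambda_*)\beta_*$ if $\beta_*\ne0$, and $\zeta=0$ otherwise. We claim that

$$\mathcal G\ge\frac{aK_1^2\sqrt\delta}{4b\Lambda}\|\zeta\|^2,\qquad \|\beta-\beta_*\|\le\|\zeta\|+\frac{|\lambda-\lambda_*|}{K_1}.$$

For $\beta_*\ne0$, these follow from (2), (9) and $\lambda_*\ge K_1\|\beta_*\|$; if $\lambda=0$, then $\beta=\zeta=0$ and the first is trivial. For $\beta_*=0$, they follow from $\lambda_*=0$ and the definition of $\mathbb W$. Consequently,

$$\|\theta-\theta_*\|^2\le2\|\zeta\|^2+\Big(1+\frac2{K_1^2}\Big)(\lambda-\lambda_*)^2\le\frac{8\Lambda(b/a+2K_1^2+4)}{\eta K_1^2\sqrt\delta}\,\mathcal G .\qquad∎$$

### 5.3. Verifying strong convexity.

**Lemma 4.** *Under the hypotheses of Theorem 3, there is $p_0>0$ with the following property. Let $\beta\in B\setminus\{0\}$ and $\nu\ge\|\beta\|/\bar r$. If a measurable $\Delta$ attains $\phi(\beta,\nu;X,Y)$ almost surely, then*

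$$P_0\big(|\beta^T(X+\Delta)|>p_0\|\beta\|\big)>p_0 .$$

**Proof of Lemma 4.** Otherwise there are $(\beta_n,\nu_n,\Delta_n)$ with $e_n^T(X+\Delta_n)\to0$ in probability, where $e_n=\beta_n/\|\beta_n\|$. Pass to a subsequence along which the convergence is almost sure, $e_n\to e\in\mathcal E$, and $r_n:=\|\beta_n\|/\nu_n\to r\in[0,\bar r]$.

Fix $(x,y)$ outside the exceptional null sets. Since $\beta_n^T(x+\Delta_n)\to0$, the slopes $s_n=\partial_+\ell(\beta_n^T(x+\Delta_n))$ are bounded, with limit points in $\{\partial_-\ell(0),\partial_+\ell(0)\}$. By Lemma 1, $\Delta_n$ is a response to $r_ns_ne_n$, so $(\Delta_n)$ is bounded.

Let $(s,\Delta)$ be a limit point of $(s_n,\Delta_n)$. By continuity of $c_x$, $\Delta$ is a response to $rse$, and $e^T(x+\Delta)=0$. Thus $e$ collapses at level $r$, a contradiction. ∎

**Proof of Theorem 3.** Write $\theta=(\beta,\lambda)$ and $h=(\xi,\tau\lambda)$. Here $\beta\ne0$, $\lambda>0$ and $|\tau|\le1$. We may assume that $f_\delta(\theta\pm h)<\infty$, and then $f_\delta(\theta)<\infty$ too. For $\omega\in(1,2]$, put $\nu=\omega\lambda/\sqrt\delta$ and

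$$J:=\tfrac12\sum_\pm F_\delta\big(\beta\pm\xi,(1\pm\tau)\nu\big)-F_\delta(\beta,\nu).$$

By monotone convergence, $2J\to f_\delta(\theta+h)+f_\delta(\theta-h)-2f_\delta(\theta)$ as $\omega\downarrow1$. So it suffices to prove $\|h\|\le C(J/\sqrt\delta)^{1/2}$. Here and below, $C$ denotes constants independent of $\delta,\theta,h,\omega$.

By Lemma 1c, $\phi(\beta,\nu;X,Y)$ is attained almost surely. A function that is measurable in the sample and continuous in $\Delta$ has a measurable selection of maximizers wherever they exist [7, Theorem 14.37]. Let $\Delta$ be such a selection, and put

$$Z=X+\Delta,\qquad s=\partial_+\ell(\beta^TZ),\qquad \zeta=\xi-\tau\beta .$$

Since $\|\beta\|/\nu\le\bar r$, Lemma 1 gives

$$\|Z\|\le\|X\|+\bar r|s|/a,\qquad |s|\le S+MR\bar r|s|/a. \tag{11}$$

*The component $\zeta$.* Apply Lemma 2 with $t=1/2$, $\bar\nu=\nu$ and the tangent to $\ell$ of slope $s$ at $\beta^TZ$. Then $w=2\zeta$, and

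$$J\ge E\big[s^2\|\zeta\|^2\big]/(4b\nu).$$

We have $\nu\le2K_2R/\sqrt\delta$, and $E[s^2]\ge a\underline L/b$ by Lemma 1b. Hence

$$\|\zeta\|+\|s\zeta\|_2\le C(J/\sqrt\delta)^{1/2}. \tag{12}$$

*The component $\tau\beta$.* Let $A=\{\|Z\|\le T\}$. If the loss is strongly convex, take $T=\infty$. Otherwise $MR\bar r<a$, and (11) bounds $\|Z\|$ by a fixed finite random variable. In that case, fix $T<\infty$ so that $P_0(A^c)\le p_0/2$. In both cases Lemma 4 gives

$$\|\beta^TZ\,\mathbf 1_A\|_2\ge\|\beta\|\,(p_0^3/2)^{1/2}.$$

Using the same displacement $\Delta$ at both endpoints gives

$$J\ge E\Big[\tfrac12\sum_\pm\ell(\beta^TZ\pm\xi^TZ)-\ell(\beta^TZ)\Big]\ge\tfrac12m_{(R+1)T}\,\|\xi^TZ\,\mathbf 1_A\|_2^2 .$$

Since $\tau\beta^TZ=\xi^TZ-\zeta^TZ$, these bounds with (11), (12) and $\delta\le\bar\delta$ yield

$$|\tau|\,\|\beta\|\le C\Big(\sqrt J+\|\zeta\|\,\|X\|_2+\frac{\bar r}a\|s\zeta\|_2\Big)\le C(J/\sqrt\delta)^{1/2}.$$

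Finally, $\lambda\le K_2\|\beta\|$ implies $\|h\|\le\|\zeta\|+(1+K_2)|\tau|\,\|\beta\|$. ∎

**Proof of Theorem 4.** a) Take $\bar\delta\ge\delta$. By continuity we may assume that $B'$ is closed. It does not contain $0$, because $\mathcal R_\delta(0)=\ell_0$.

Let $k$ be the infimum of $\sqrt\delta\,\nu/\|\beta\|$ over $\beta\in B'$ and their multipliers $\nu$. If $k=0$, compactness and lower semicontinuity give $\beta\in B'$ with $F_\delta(\beta,0)\le\mathcal R_\delta(\beta)$. This contradicts Proposition 1a, so $k>0$. Proposition 2 also gives $k\ge K_1$.

Let $\beta\pm\xi\in B'$, and write $\xi=\tau\beta+\xi_\perp$ with $\xi_\perp\perp\beta$. Put

$$J:=\tfrac12\sum_\pm\mathcal R_\delta(\beta\pm\xi)-\mathcal R_\delta(\beta).$$

Apply Theorem 1, with base point $\beta$, to $\beta\pm\xi$ and their multipliers, which lie in $(0,K_2R/\sqrt\delta]$. Averaging the two inequalities gives

$$J\ge\frac{ak^2\sqrt\delta}{4bK_2R}\|\xi_\perp\|^2. \tag{13}$$

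Let $Z$ be a feasible choice of $X'$ in (1) that is $\varepsilon$-optimal at $\beta$, with $0<\varepsilon\le g/2$. Then $\|Z\|_2\le C_Z:=\|X\|_2+\sqrt{\bar\delta/a}$. Put $v=\beta^TZ$ and $A=\{\|Z\|\le T\}$. We claim that there are $T\in(0,\infty]$ and $v_0>0$, independent of $\delta$, $B'$, $\beta$ and $Z$, such that

$$m_{RT}>0,\qquad \|v\mathbf 1_A\|_2\ge v_0. \tag{14}$$

If the loss is strongly convex, take $T=\infty$ and use

$$g/2\le|E[\ell(v)]-\ell_0|\le\|L\|_2\|v\|_2+M\|v\|_2^2/2 .$$

In the remaining cases, $E[L(Y)|v|]\ge g/2$. Under (i) this follows from $\ell(v)\ge\ell(0)-L|v|$, and under (ii) from the Lipschitz bound. Since $P(A^c)\le C_Z^2/T^2$ and $L(Y)^2$ is integrable, a fixed large $T$ ensures

$$E[L(Y)|v|\mathbf 1_{A^c}]\le RC_Z\|L\mathbf 1_{A^c}\|_2\le g/4 .$$

Then $\|L\|_2\|v\mathbf 1_A\|_2\ge g/4$, which proves (14).

The same $Z$ is feasible at $\beta\pm\xi$, so $J+\varepsilon\ge\frac12m_{RT}\|\xi^TZ\,\mathbf 1_A\|_2^2$. Using $\tau v=\xi^TZ-\xi_\perp^TZ$ and letting $\varepsilon\downarrow0$, we obtain

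$$v_0|\tau|\le\sqrt{2J/m_{RT}}+C_Z\|\xi_\perp\| .$$

With (13) and $\|\xi\|\le R|\tau|+\|\xi_\perp\|$, this gives

$$\sqrt\delta\,\|\xi\|^2\le C(1+k^{-2})J,$$

where $C$ does not depend on $\delta$, $B'$, $\beta$ or $\xi$. For the continuous function $\mathcal R_\delta$, this midpoint inequality is strong convexity. The uniform statement follows from $k\ge K_1$.

b) If $V(\delta)=\ell_0$, use Lemma 3. Otherwise $\beta_*\ne0$, and part a) applies to a convex neighborhood of $\beta_*$ in $B$. When $0\in B$, alternative (i) holds because $V(\delta)<\ell_0$. Thus $\mathcal G\ge\mathcal R_\delta(\beta)-V(\delta)\ge\mu'\|\beta-\beta_*\|^2$ near $\beta_*$, for some $\mu'>0$. By (2) and (9), $(\nu-\nu_*)^2$ is also at most a constant times $\mathcal G$ near the minimizer. ∎

### 5.4. Proofs of the convergence results.

**Proof of Proposition 3.** Let $(\beta,\lambda)\in\mathbb W$ with $\beta\ne0$, and put $\nu=\lambda/\sqrt\delta$. Then $a\nu\ge a\|\beta\|/\bar r\ge2M\|\beta\|^2$ and $a\nu>0$. By (15) in Appendix A, the inner objective tends to $-\infty$ as $\|\Delta\|\to\infty$. So step b) is well defined.

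As in (11), $|s_k|\le2S$ and $\|Z_k\|\le\|X_k\|+2\bar rS/a$, with $S$ evaluated at the sample. Lemma 1 also gives $c(X_k,Z_k)\le4S^2\delta/(aK_1^2)$. These bounds hold when $\beta_k=0$ as well. Hence $E[\|G_k\|^2\mid\theta_k]\le\Gamma^2$.

The convex function

$$(\beta,\lambda)\mapsto\ell(\beta^TZ_k)+\lambda\big(\sqrt\delta-c(X_k,Z_k)/\sqrt\delta\big)$$

lies below the integrand of $f_\delta$ and touches it at $\theta_k$, where it has subgradient $G_k$. Thus $E[G_k\mid\theta_k]\in\partial f_\delta(\theta_k)$.

The rest follows the argument of [5]. Put $d_k=E\|\theta_k-\theta_*\|^2$, $e_k=E[f_\delta(\theta_k)]-V(\delta)$ and $\alpha_k=2/(\mu(k+1))$. Nonexpansiveness of the projection and $e_k\ge\mu d_k$ give

$$d_{k+1}\le d_k-2\alpha_ke_k+\alpha_k^2\Gamma^2\le(1-\mu\alpha_k)d_k-\alpha_ke_k+\alpha_k^2\Gamma^2 .$$

Therefore

$$ke_k\le\frac\mu2\big(k(k-1)d_k-k(k+1)d_{k+1}\big)+\frac{2\Gamma^2}\mu .$$

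Summing gives $\sum_{k\le n}ke_k\le2n\Gamma^2/\mu$. The result follows from convexity and $\mathcal R_\delta(\beta)\le f_\delta(\beta,\lambda)$. ∎

**Proof of Proposition 4.** Put $\varepsilon=1/(2\sqrt n)$, so that $\varepsilon\le\sqrt\delta$. Under $P_\pm$, let the second coordinate of $X$ have mean $\pm\varepsilon$. For $\beta=(1,z)$,

$$\mathcal R_\delta(\beta)=\pm\varepsilon z+\sqrt\delta\sqrt{1+z^2}.$$

The choice $z=\mp\varepsilon/\sqrt\delta$ gives $V(\delta)\le\sqrt\delta-\varepsilon^2/(2\sqrt\delta)$. Hence every decision with $\pm z\ge0$ has error at least $1/(8n\sqrt\delta)$ under $P_\pm$.

The relative entropy between the two product laws is $n\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4n\varepsilon^2=1$. Writing $\hat\beta=(1,\hat z)$, Pinsker's inequality gives

$$P_+(\hat z\ge0)+P_-(\hat z\le0)\ge1-2^{-1/2}>1/4 .$$

One of these probabilities exceeds $1/8$, which proves the bound. ∎

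## 6. Conclusions.

In optimal transport DRO with linear decision rules, the cost supplies curvature in all directions but one. Concavity of the optimal value in the radius supplies growth in the last direction at almost every radius. Fast stochastic rates therefore do not require a smooth or curved loss. A curved loss gives strong convexity in addition and, under the conditions of Theorem 4b, leaves at most one exceptional radius.

The constant in Theorem 3 comes from a compactness argument and is not explicit. We have not determined whether Theorem 4b holds when $0\notin B$ and the loss is neither Lipschitz nor strongly convex. Costs of nonquadratic growth and nonlinear decision rules are also not treated here.

## Appendix A. Proofs of technical results.

**Proof of Lemma 1.** a) The function $c$ is continuous and at least $a\|\cdot\|^2$, so responses exist. Concavity of $c-b\|\cdot\|^2$ gives, at any $\Delta$, a vector $q'$ with

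$$c(\Delta+h)\le c(\Delta)+q'^Th+b\|h\|^2\quad\text{for all }h.$$

At a response to $q$, we also have $c(\Delta+h)\ge c(\Delta)+q^Th$. Letting $h\to0$ along each direction gives $q'=q$. The case $q=\Delta=0$ gives $c\le b\|\cdot\|^2$.

Comparison with the zero displacement gives $a\|\Delta\|^2\le c(\Delta)\le\|q\|\|\Delta\|$, and hence the two upper bounds. Taking $h=-q/(2b)$ and using $c\ge0$ gives the lower bound.

b) Put $v=\beta^T(x+\Delta)$. For every $\Delta'$,

$$\ell(v)+s\beta^T(\Delta'-\Delta)-\nu c(\Delta')\le\ell(\beta^T(x+\Delta'))-\nu c(\Delta')\le\ell(v)-\nu c(\Delta).$$

So $\Delta$ is a response to $s\beta/\nu$. For any $s_0\in\partial\ell(\beta^Tx)$, convexity of $\ell$ and $a\|\cdot\|^2\le c\le b\|\cdot\|^2$ give

$$\frac{s_0^2\|\beta\|^2}{4b\nu}\le\phi(\beta,\nu)-\ell(\beta^Tx)\le s\beta^T\Delta-\nu c(\Delta)\le\frac{s^2\|\beta\|^2}{4a\nu}.$$

This proves the bound on $s^2$.

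c) The objective defining $\phi(\beta,\nu')$ is continuous and is at most $\phi(\beta,\nu)-(\nu'-\nu)a\|\Delta\|^2$. ∎

**Proof of Proposition 1.** For $\|\beta\|\le R$, Assumption 2 gives

$$\big|\ell(\beta^T(X+\Delta))-\ell(\beta^TX)\big|\le S\|\beta\|\|\Delta\|+\tfrac M2\|\beta\|^2\|\Delta\|^2. \tag{15}$$

Consequently,

$$\mathcal R_\delta(\beta)\le E[\ell(\beta^TX)]+\|S\|_2\|\beta\|\sqrt{\delta/a}+M\|\beta\|^2\delta/(2a). \tag{16}$$

Since $R$ can be enlarged, $\mathcal R_\delta$ is finite on $\mathbb R^d$. It is convex as a supremum of convex functions.

The supremum defining $\phi$ may be restricted to rational $\Delta$. So $\phi$ is measurable in $(x,y)$, and convex and lower semicontinuous in $(\beta,\nu)$. The bound $\phi\ge\ell(0)-L\|\beta\|\|x\|$ and Fatou's lemma transfer lower semicontinuity to the convex function $F_\delta$.

For duality we use the Legendre transform argument of [11]. We claim that

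$$E[\phi(\beta,\nu;X,Y)]=\sup_{\delta'\ge0}\{\mathcal R_{\delta'}(\beta)-\nu\delta'\}.$$

The inequality $\ge$ follows from the definition of $\phi$. For the reverse, enumerate the rational displacements starting with $0$, and choose the best of the first $j$ at each $(x,y)$. This choice has bounded cost, and monotone convergence applies as $j\to\infty$.

Mixing couplings shows that $\delta'\mapsto\mathcal R_{\delta'}(\beta)$ is concave, and it is nondecreasing. Thus $F_\delta(\beta,\nu)\ge\mathcal R_\delta(\beta)$, with equality when $\nu$ is a supergradient of this map at $\delta$. The statement on positivity follows from $F_\delta(0,\nu)=\ell_0+\nu\delta$ and from $F_\delta(\beta,0)=\infty$ for $\beta\ne0$.

A minimizer exists because $\mathcal R_\delta$ is continuous and $B$ is compact. The function $V$ is an infimum of nondecreasing affine functions of $\delta$. Finally,

$$V(\delta')\le F_{\delta'}(\beta_*,\nu_*)=V(\delta)+\nu_*(\delta'-\delta).\qquad∎$$

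**Proof of Proposition 2.** The upper bound follows from (16) and

$$\nu\delta+E[\ell(\beta^TX)]\le F_\delta(\beta,\nu)=\mathcal R_\delta(\beta).$$

For the lower bound, let $\beta\ne0$ and $\nu'>\nu$. Almost surely, $\phi(\beta,\nu')$ is attained at some $\Delta$, and Lemma 1 gives

$$\phi(\beta,\nu)-\phi(\beta,\nu')\ge(\nu'-\nu)c_X(\Delta)\ge(\nu'-\nu)\frac{a\|\beta\|^2\,|\ell'|(\beta^TX)^2}{4b^2\nu'^2}.$$

Take expectations of the outer terms and use $F_\delta(\beta,\nu)\le F_\delta(\beta,\nu')$. This yields $\delta\ge K_1^2\|\beta\|^2/\nu'^2$. Now let $\nu'\downarrow\nu$. ∎
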